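\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,square,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\expit}{\mathrm{expit}}
\newcommand{\Full}{\mathrm{Full}}
\newcommand{\Sel}{\mathrm{Sel}}
\newcommand{\hk}{\lfloor k/2\rfloor}

\title{Minimax Gain from Excluding Instruments in a Mixed-Effects Model under Low-Order Partial Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under partial interference, propensity score weights become unstable as groups grow.
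The mixed-effects outcome-adaptive lasso responds by excluding instrumental variables.
We study how much any estimator can gain from knowing which covariates are instruments.
We consider $m$ groups of size $n$, a known logistic treatment model with a nondegenerate normal random intercept, and i.i.d.\ covariates in which the instruments are independent of the rest.
Outcomes are bounded and may be dependent within groups, and their means have interactions of order at most $k$ in the treatments of other members.
If the linear predictor is bounded and nonconstant, the minimax mean squared error for an average potential outcome without exclusion has order $\min\{1,n^{\hk+o(1)}/m\}$.
Exclusion cannot lower this exponent when the reduced logistic model is correct and has a nonconstant linear predictor.
It can when the reduced model is incorrect.
For a binary confounder and a finitely supported instrument, the exponent is $\lfloor k/D\rfloor$ at all but finitely many allocation strategies, where $D$ is the number of values of the linear predictor.
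For categorical confounders and a uniform instrument, it is zero.
When $k\ge2$ and the confounder and instrument terms of the linear predictor are both uniform, there is a sharp threshold.
Estimation that is consistent uniformly in $n$ is possible if the instrument term has the longer range, and impossible if it has the shorter range.
\end{abstract}

\noindent\textbf{keywords:}
Causal inference; Partial interference; Minimax lower bound; Non-collapsibility; Variable selection.

\section{Introduction}

In studies of vaccines or bed nets, the treatment of one person can change the outcomes of others.
Partial interference confines these effects to known groups and needs no information about the network inside a group.
Hudgens and Halloran~\citep{Hudgens2008} formulated causal effects for this setting.
Tchetgen Tchetgen and VanderWeele~\citep{Tchetgen2012} estimated them by inverse probability weighting (IPW) with a mixed-effects logistic model.
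The weights multiply one probability for each member of a group, so they deteriorate quickly with the group size.

One remedy is variable selection.
Instrumental variables predict treatment but not the outcome, and adjusting for them can inflate the variance \citep{Hahn2004,Brookhart2006}.
The outcome-adaptive lasso (OAL) of Shortreed and Ertefaie~\citep{Shortreed2017} is designed to remove them.
Nakashima, Okazaki and Kawano~\citep{Nakashima2026} extended the OAL to the mixed-effects model.
They obtained a local oracle property when the reduced model, which omits the instruments, is again a correct mixed-effects logistic model.
Without interference and under strict overlap, removing instruments improves only the constant in the risk.
Under partial interference, it is natural to ask whether it also improves the dependence on the group size $n$.

A second remedy restricts the outcome to interactions of order at most $k$ among the treatments \citep{Cortez2023,Zhang2023}; see \citep{Sengupta2025} for more general restrictions.
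For independent treatments and a fixed change in the treatment probability, the best weights that are unbiased for all such outcomes have variance of order $n^k$ \citep[Proposition~3.1]{Loomba2026}.
Cortez, Eichhorn and Yu~\citep{Cortez2022} showed that an experimenter who varies a common treatment probability can use polynomial interpolation instead, without knowing the network.
A random intercept creates similar variation in observational data.
However, confounders give the members of a group different treatment probabilities, so the interpolation argument does not apply directly.

In this study, we compare the minimax risks with and without knowledge of the instruments, for bounded outcomes with interactions of order $k$.
The covariates are i.i.d., the instruments are independent of the other covariates, and the treatment model is known.
We obtain three results, which to our knowledge are new.
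First, for a bounded nonconstant linear predictor, the random intercept lowers the exponent of $n$ from $k$ to $\hk$ without any selection, and this exponent is optimal.
Second, if the reduced model is correct, as assumed in \citep{Nakashima2026}, and its linear predictor is nonconstant, then even perfect selection cannot lower the exponent.
Third, we construct designs with an incorrect reduced model in which selection lowers the exponent, in some cases to zero.
For a uniform instrument, we locate the strength at which the dependence on $n$ can be removed.

These results rest on a classical fact.
In a logistic model, the odds ratio between two members of a group does not depend on the group effect \citep{Rasch1960}.
In panel data, restrictions that are free of the group effect are used to identify slopes \citep{Chamberlain2010,Bonhomme2012,Davezies2020}.
Here they are harmful.
Every large observed group nearly satisfies them, whereas a group under the target allocation does not, so they conceal part of the outcome model.
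Averaging over an instrument can destroy these restrictions because the logistic link is not collapsible \citep{Gail1984}.

The paper proceeds as follows.
Section~\ref{sec:prelim} defines the models and risks.
Section~\ref{sec:method} constructs the weights.
Section~\ref{sec:theory} states the lower bounds and the gains from exclusion.
Section~\ref{sec:ex} gives examples, and Section~\ref{sec:conc} discusses limitations.
The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Section~\ref{subsec:nota} describes the treatment model, Section~\ref{subsec:est} the estimands, and Section~\ref{subsec:risk} the two outcome models that we compare.
The assumptions of this section hold throughout.

\subsection{Notation}\label{subsec:nota}

We observe $m\ge2$ i.i.d.\ groups of size $n\ge2$.
Individual $j$ in group $i$ has covariates $(X_{ij},Z_{ij})$, a treatment $A_{ij}\in\{0,1\}$, and an outcome $Y_{ij}$.
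The vector $X_{ij}$ contains the confounders, the outcome predictors, and possibly an intercept.
The vector $Z_{ij}$ contains the instrumental and spurious variables.
We write $X_i,Z_i,A_i$ for the collections over a group, and $A_{i(-j)}$ for $A_i$ without its $j$th entry.

The $X_{ij}$ have a common law, the $Z_{ij}$ have a common law, and $b_i\sim N(0,\sigma^2)$ is an unobserved random effect with $\sigma^2>0$.
All these variables are independent.
Given them, the treatments are independent with
\begin{equation}
\PP(A_{ij}=1\mid X_i,Z_i,b_i)=\expit(\eta_{ij}+\zeta_{ij}+b_i),
\qquad \eta_{ij}=\beta^\top X_{ij},\quad \zeta_{ij}=\gamma^\top Z_{ij}.
\label{eq:treat}
\end{equation}
We omit subscripts for a generic individual and call $\eta+\zeta$ the linear predictor.
Correlated normal covariates can be put in this form by replacing $Z$ with its residual from the regression on $X$.

Averaging over the instruments shows that the treatments are independent given $(X_i,b_i)$, with
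\begin{equation}
\PP(A_{ij}=1\mid X_i,b_i)=F(\eta_{ij}+b_i),\qquad F(u)=\E[\expit(u+\zeta)].
\label{eq:link}
\end{equation}
The function $F$ is real analytic, because $\expit$ is analytic and bounded on the strip $|\mathrm{Im}\,u|<\pi/2$.
We say that \emph{the reduced model is correct} if, for all $n$, the law of $A_i$ given $X_i$ is that of a mixed-effects logistic model with a fixed parameter $(\tilde\beta,\tilde\sigma^2)$.
This is the specification assumed in condition (C) of \citep{Nakashima2026}.
It holds if $\gamma=0$, and also if $\zeta$ has the bridge distribution of \citep{Wang2003}.

We write $\phi(\cdot;\sigma^2)$ for the $N(0,\sigma^2)$ density, $\one$ for a vector of ones, and $\ii$ for the imaginary unit.
Positive constants $c$ and $C$ may change from line to line.
These constants, and those implicit in $\asymp$, never depend on $m$ or $n$.

\subsection{Estimands}\label{subsec:est}

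Let $Y_{ij}(a_i)=Y_{ij}(a_{ij},a_{i(-j)})$ be the potential outcome, with $Y_{ij}=Y_{ij}(A_i)$.
The allocation strategy $\theta\in(0,1)$ treats individuals independently with probability $\theta$.
For $a\in\{0,1\}$, the average potential outcome is
\[
\mu_{a\theta}=\frac1n\sum_{j=1}^n\sum_{a_{i(-j)}}\E[Y_{ij}(a,a_{i(-j)})]\prod_{l\ne j}\theta^{a_{il}}(1-\theta)^{1-a_{il}}.
\]
Put $\mu_\theta=\theta\mu_{1\theta}+(1-\theta)\mu_{0\theta}$.
The direct, indirect, total, and overall effects of \citep{Hudgens2008} are $\mu_{1\theta}-\mu_{0\theta}$, $\mu_{0\theta}-\mu_{0\theta_0}$, $\mu_{1\theta}-\mu_{0\theta_0}$, and $\mu_\theta-\mu_{\theta_0}$.

We state all results for $\mu_{a\theta}$.
The upper bounds extend to the four effects by linearity, and the lower bounds also hold for the direct and total effects.
The lower bounds in Propositions~\ref{prop:lower} and~\ref{prop:threshold} hold for the indirect and overall effects when $\theta_0\notin\{\theta,1-\theta\}$; see Appendix~\ref{app:lower}.

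\subsection{Outcome Models and Minimax Risks}\label{subsec:risk}

Fix an integer $k\ge1$.
The model $\mathcal M_\Full$ consists of all laws such that $|Y_{ij}(a_i)|\le1$, the potential outcomes are independent of $A_i$ given $(X_i,Z_i)$, and, for each $j$ and $a$,
\begin{equation}
G_{ij}(a_{i(-j)})=\E[Y_{ij}(a,a_{i(-j)})\mid X_i,Z_i]
\label{eq:G}
\end{equation}
is a polynomial of degree at most $k$ in $a_{i(-j)}$.
Its coefficients may be arbitrary functions of the covariates of the whole group.
Outcomes in the same group may be arbitrarily dependent.
For example, each individual may be affected by at most $k$ contacts in an unobserved network that is independent of treatment given the covariates.

The model $\mathcal M_\Sel\subset\mathcal M_\Full$ adds the restriction that \eqref{eq:G} does not depend on $Z_i$.
We define
\[
R_\Full=\inf_{\hat\mu}\sup_{\mathcal M_\Full}\E[(\hat\mu-\mu_{a\theta})^2],
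\qquad
R_\Sel=\inf_{\hat\mu}\sup_{\mathcal M_\Sel}\E[(\hat\mu-\mu_{a\theta})^2].
\]
The estimators may use all the observed data, the covariate laws, and $\psi=(\beta,\gamma,\sigma^2)$.
Clearly $R_\Sel\le R_\Full\le1$.
Since $R_\Sel$ is the risk of an oracle that knows which variables to exclude, a lower bound on it applies to every selection method followed by any estimator.
It also applies when interference is unrestricted, because that model is larger.

\section{Proposed Method}\label{sec:method}

Section~\ref{subsec:weights} constructs the weights used in all our upper bounds.
Section~\ref{subsec:unknown} treats an unknown parameter $\psi$.

\subsection{Low-Order Weights with a Mixed-Effects Model}\label{subsec:weights}

Let the working covariates $\mathbf x_i$ be $(X_i,Z_i)$ in $\mathcal M_\Full$ and $X_i$ in $\mathcal M_\Sel$.
Put $p_l(b)=\PP(A_{il}=1\mid \mathbf x_i,b_i=b)$, which is given by \eqref{eq:treat} or \eqref{eq:link}, and $v_l(b)=p_l(b)\{1-p_l(b)\}$.
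For subsets $S$ of $\{1,\dots,n\}\setminus\{j\}$, choose functions $c_S(b)$ that may depend on $\mathbf x_i$ and $j$.
We define
\begin{equation}
W_{ij}=\E\left[\left.\frac{\one\{A_{ij}=a\}}{\PP(A_{ij}=a\mid\mathbf x_i,b_i)}\sum_Sc_S(b_i)\prod_{l\in S}\frac{A_{il}-p_l(b_i)}{v_l(b_i)}\,\right|\mathbf x_i,A_i\right]
\label{eq:W}
\end{equation}
and $\hat\mu=(mn)^{-1}\sum_{i,j}W_{ij}Y_{ij}$.
The products in \eqref{eq:W} are the Fourier weights used for independent treatments in \citep{Cortez2023,Loomba2026}.
We apply them given $b_i$ and average over its posterior distribution.
If $\E[W_{ij}^2]\le V$ for all $j$, then $\hat\mu$ has variance at most $V/m$.

We identify $G_{ij}$ with its multilinear extension, which is bounded by one on $[0,1]^{n-1}$.
Then $\mu_{a\theta}=n^{-1}\sum_j\E[G_{ij}(\theta\one)]$.
Let $p(b)=(p_l(b))_{l\ne j}$, let $\partial_S$ differentiate once in each coordinate in $S$, and let $\E_b$ integrate over the random effect only.

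\begin{lemma}\label{lem:weights}
Whenever the right-hand side of \eqref{eq:second} is finite,
\begin{align}
\E[W_{ij}Y_{ij}\mid\mathbf x_i]&=\sum_S\E_b[c_S(b)\,\partial_SG_{ij}(p(b))],\label{eq:first}\\
\E[W_{ij}^2\mid\mathbf x_i]&\le\sum_S\E_b\Bigl[c_S(b)^2\prod_{l\in S\cup\{j\}}v_l(b)^{-1}\Bigr].\label{eq:second}
\end{align}
\end{lemma}

\begin{proposition}[Upper Bound without Selection]\label{prop:upper}
Suppose that $|\eta+\zeta|\le K$ almost surely.
There are weights \eqref{eq:W} such that $\hat\mu$ is unbiased on $\mathcal M_\Full$ and
\[
\E[W_{ij}^2]\le Cn^{\hk}\Lambda_n,\qquad \Lambda_n=\exp\{C(\log\log n)^2\}=n^{o(1)}.
\]
The weights do not use the covariate laws.
The constants depend only on $k$, $\theta$, $K$, and positive upper and lower bounds for $\sigma^2$.
\end{proposition}
\noindent
Both results are proved in Appendix~\ref{app:upper}.

Lemma~\ref{lem:weights} shows that derivatives of $G_{ij}$ of order $\ell$ along the curve $p(b)$ can be estimated at a variance of order $n^\ell$.
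The target $\theta\one$ is usually not on this curve.
However, it lies on the line joining the two ends of the curve, $p(-\infty)=0$ and $p(\infty)=\one$.
A polynomial of degree $k$ on a line is determined by its derivatives up to order $\hk$ at two points, which explains the exponent.

\subsection{Estimation of the Propensity Score Parameters}\label{subsec:unknown}

When $\psi$ is unknown, we estimate it from half of the groups and apply the fitted weights, with truncation, to the other half.

\begin{proposition}\label{prop:unknown}
Suppose that the covariates are bounded and that $\psi$ lies in a known compact set $\Psi$ on which $\sigma^2>0$.
Fix one of the two outcome models and a number $V\ge1$.
Suppose that for every $\psi\in\Psi$ there are weights with $\E[W_{ij}^2]\le V$ and with absolute bias at most $(V/m)^{1/2}$ throughout that model.
Then an estimator that does not use $\psi$ has mean squared error at most $CV\log(mn)/m$, uniformly over $\Psi$ and the outcome model.
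\end{proposition}
\noindent
Appendix~\ref{app:unknown} gives the proof.

The weights of Proposition~\ref{prop:upper} satisfy this assumption.
For bounded covariates, their rate is therefore attainable up to a logarithmic factor without knowing $\psi$ or the covariate laws.

\section{Theoretical Property}\label{sec:theory}

Section~\ref{subsec:lower} gives conditions under which no selection method can achieve an exponent below $\hk$.
Sections~\ref{subsec:cat} and~\ref{subsec:cont} give designs in which exclusion lowers the exponent.

\subsection{Lower Bound under Oracle Selection}\label{subsec:lower}

We say that a polynomial \emph{vanishes to order $\kappa$} on a set if all its partial derivatives of order less than $\kappa$ are zero there.
For $\kappa=0$ this imposes no condition.

\begin{lemma}\label{lem:lower}
Let $T(x,a)$ be a bounded function with values in $\R^q$, and put $T_\theta=\theta\E[T(X,1)]+(1-\theta)\E[T(X,0)]$.
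Let $g$ be a real polynomial of degree at most $k$ with $g(T_\theta)\ne0$.
If $g$ vanishes to order $\kappa$ on $\{\E[T(X,A)\mid b]:b\in\R\}$, then $R_\Sel\ge c\min\{1,n^\kappa/m\}$.
\end{lemma}

\begin{proposition}[Lower Bound]\label{prop:lower}
Suppose that one of the following holds:
\begin{itemize}
\item[(i)] The reduced model is correct and $\tilde\beta^\top X$ is nonconstant.
\item[(ii)] $\zeta$ takes values in an interval of length $\ell$, and $\eta$ has a density bounded away from zero on an interval of length greater than $\ell$.
\item[(iii)] $\zeta\sim N(0,\tau^2)$, and $\eta$ has a density bounded away from zero on an interval of length greater than $\tau^2$.
\end{itemize}
Then
\[
R_\Sel\ge c\min\{1,n^{\hk}/m\}.
\]
The same bound holds for $R_\Full$ whenever $\eta+\zeta$ is nonconstant, without (i)--(iii).
\end{proposition}
\noindent
Both results are proved in Appendix~\ref{app:lower}.
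Combining Propositions~\ref{prop:upper} and~\ref{prop:lower} gives the following corollary.

\begin{corollary}\label{cor:rate}
If $\eta+\zeta$ is bounded and nonconstant, then
\[
c\min\{1,n^{\hk}/m\}\le R_\Full\le C\min\{1,n^{\hk}\Lambda_n/m\}.
\]
If (i) or (ii) of Proposition~\ref{prop:lower} also holds, then $R_\Sel\le R_\Full\le C\Lambda_nR_\Sel$.
\end{corollary}

Thus, for a bounded linear predictor and a correct reduced model with confounding, perfect selection reduces the minimax risk by at most a factor $n^{o(1)}$.

\subsection{Categorical Confounders}\label{subsec:cat}

Suppose that $\eta$ takes the values $\eta^{(1)}<\dots<\eta^{(q)}$, each with positive probability.
The outcome predictors may still be continuous.
Define the curve
\[
\Gamma(b)=\bigl(F(\eta^{(1)}+b),\dots,F(\eta^{(q)}+b)\bigr),\qquad b\in\R.
\]
Let $\kappa^\ast$ be the largest $\kappa$ such that some real polynomial $g$ of degree at most $k$, with $g(\theta\one)\ne0$, vanishes to order $\kappa$ on $\Gamma$.

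\begin{lemma}\label{lem:cat}
If $\eta$ takes finitely many values, then for every law of $\zeta$ we have $\kappa^\ast\le\hk$ and
\[
R_\Sel\asymp\min\{1,n^{\kappa^\ast}/m\}.
\]
\end{lemma}

\begin{proposition}[Exact Rates after Exclusion]\label{prop:cat}
\leavevmode
\begin{itemize}
\item[(i)] Suppose that $\eta$ takes two values and $\zeta$ takes finitely many values.
Let $D$ be the number of values of $\eta+\zeta$.
Then
\[
R_\Sel\asymp\min\{1,n^{\lfloor k/D\rfloor}/m\}
\]
for all but at most $D-2$ values of $\theta\in(0,1)$.
At the exceptional values, $R_\Sel\asymp1/m$.
\item[(ii)] If $\eta$ takes finitely many values and $\zeta$ is uniform on $[-w,w]$ with $w>0$, then $R_\Sel\asymp1/m$.
\item[(iii)] Suppose that $\eta$ takes finitely many values and $\zeta\sim N(0,\tau^2)$ with $\tau^2>0$.
If the differences $\eta^{(s)}-\eta^{(1)}$, $s\ge2$, are linearly independent over the rationals, then $R_\Sel\asymp1/m$.
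This includes every two-valued $\eta$.
\end{itemize}
\end{proposition}
\noindent
Both results are proved in Appendix~\ref{app:cat}.

In (ii) and (iii), $R_\Full/R_\Sel\ge c\min\{m,n^{\hk}\}$, and the risk after exclusion has the same order for all group sizes.
Lemma~\ref{lem:cat} can also be applied with $(X,Z)$ in place of $X$ and no instruments.
It then removes the factor $\Lambda_n$ from Corollary~\ref{cor:rate} when the linear predictor takes finitely many values.

\subsection{Continuous Confounders}\label{subsec:cont}

For a uniform instrument, the range condition in Proposition~\ref{prop:lower}(ii) is sharp.

\begin{proposition}[Threshold in Instrument Strength]\label{prop:threshold}
Suppose that $\zeta$ is uniform on $[-w,w]$ with $w>0$.
\begin{itemize}
\item[(i)] If $\eta$ takes values in an interval of length less than $2w$, then there is $\alpha\in(0,1)$ such that
\[
\sup_{n}R_\Sel\le Cm^{-\alpha}\quad\text{for all }m.
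\]
\item[(ii)] If $k\ge2$ and $\eta$ has a density bounded away from zero on an interval of length greater than $2w$, then
\[
\sup_nR_\Sel\ge c\quad\text{for all }m.
\]
\end{itemize}
If $k\ge2$, then $\sup_nR_\Full\ge c$ for all $m$ in both cases.
\end{proposition}
\noindent
Appendix~\ref{app:threshold} gives the proof.

The threshold depends on neither $k\ge2$, $\theta$, nor $\sigma^2$.
If the instrument term has the longer range, excluding it gives a prescribed accuracy with a number of groups that does not depend on $n$.
In case (ii), at least of order $n^{\hk}$ groups are needed for a small error, with or without exclusion.

\section{Examples}\label{sec:ex}

Let $k=2$, let $X$ and $Z$ be independent Bernoulli$(1/2)$ variables, and let $\beta\ne0$.
Write $\bar A_x$ for the treated fraction among the members of a group with $X=x$.
If $\gamma=0$, the quadratic statistic
\[
\bar A_1(1-\bar A_0)-e^{\beta}\bar A_0(1-\bar A_1)
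\]
is $O_p(n^{-1/2})$ in the observed groups, whatever their random effects.
Under the allocation strategy, it converges to $\theta(1-\theta)(1-e^\beta)\ne0$.
An outcome that depends on this statistic is hard to detect and has a large effect on the estimand.
Accordingly, $R_\Sel\asymp\min\{1,n/m\}$.

If $\gamma\ne0$, then $D\ge3$ and Proposition~\ref{prop:cat}(i) gives $R_\Sel\asymp1/m$.
The same statistic can still be formed within a level of $Z$, so $R_\Full\asymp\min\{1,n/m\}$.
Knowing that $Z$ is an instrument is therefore worth a factor of order $\min\{m,n\}$.
Table~\ref{tab:rates} collects further cases.

\begin{table}[ht]
\centering
\caption{Minimax risk under oracle selection for $k\ge2$.
All variables are nonconstant, and the rates are truncated at one.
In every row, $R_\Full\ge c\min\{1,n^{\hk}/m\}$.
The second row excludes at most $D-2$ values of $\theta$.}
\label{tab:rates}
\begin{tabular}{lll}
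\toprule
Confounder term $\eta$ & Instrument term $\zeta$ & Order of $R_\Sel$\\
\midrule
Bounded & Absent & $n^{\hk+o(1)}/m$\\
Two values & Finitely many values & $n^{\lfloor k/D\rfloor}/m$\\
Finitely many values & Uniform & $1/m$\\
Two values & Normal & $1/m$\\
Uniform & Uniform, longer range & at most $m^{-\alpha}$\\
Uniform & Uniform, shorter range & $n^{\hk+o(1)}/m$\\
Normal & Normal & at least $n^{\hk}/m$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and Conclusions}\label{sec:conc}

We measured the value of excluding instruments by its effect on the minimax rate under low-order partial interference.
With a correct reduced logistic model and confounding, no selection method achieves an exponent below $\hk$.
With an incorrect reduced model, exclusion can remove the dependence on the group size.
The weights that achieve these gains use the averaged link $F$ rather than a refitted logistic link.

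Our results have several limitations.
First, the separation between the two risks requires $k\ge2$.
For additive spillover effects and a bounded linear predictor, both risks are $n^{o(1)}/m$.
Second, the constants are not evaluated.
They may be very large when $F$ is close to a logistic function, and we make no claim about performance at a particular sample size.
Third, the lower bounds use outcomes that share a group-level error, and conditionally independent outcomes may allow faster rates.
Fourth, the gains assume that the instruments and the function $F$ are known.
We have not analyzed data-driven selection.
Finally, the best exponent $\alpha$ in Proposition~\ref{prop:threshold}, and the case of equal ranges, remain open.

\appendix

\section{Auxiliary results}\label{app:aux}

We use the following standard facts.

\begin{enumerate}
\item[(F1)] \emph{Two-point bound} \citep[Theorem~2.2]{Tsybakov2009}.
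If two laws of the sample have Kullback--Leibler divergence at most $C$ and their estimands differ by $\Delta$, then every estimator has mean squared error at least $e^{-C}\Delta^2/16$ under one of them.

\item[(F2)] \emph{Bernstein's theorem} \citep[Theorem~8.2]{Trefethen2013}.
For each complex neighborhood $U$ of $[0,1]$ there are $C$ and $\rho>1$ with the following property.
A function that is analytic and bounded by one on $U$ is within $C\rho^{-L}$, uniformly on $[0,1]$, of a polynomial of degree at most $L$.

\item[(F3)] \emph{Two-constants theorem} \citep[Section~4.3]{Ransford1995}.
Let $U\subset\mathbb C$ be an open rectangle, $J\subset U$ a nondegenerate closed segment, and $J'\subset U$ compact.
There is $\alpha\in(0,1)$ such that every bounded analytic $\Phi$ on $U$ satisfies
$\sup_{J'}|\Phi|\le(\sup_J|\Phi|)^\alpha(\sup_U|\Phi|)^{1-\alpha}$.

\item[(F4)] \emph{Rational curves} \citep[Chapter~4]{Sendra2008}.
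Let $y_1,y_2\in\R(t)$ be nonconstant.
By L\"uroth's theorem, $\R(y_1,y_2)=\R(\xi)$ for some $\xi\in\R(t)$.
The polynomials that vanish on the curve $(y_1(t),y_2(t))$ are the multiples of a real polynomial $Q$ that is irreducible over $\mathbb C$.
If $\xi$ has degree one and $y_1,y_2$ are finite at infinity, then $\deg Q$ is the degree of their least common denominator.
\end{enumerate}

For a real polynomial $G$ in $N$ variables, put $\|G\|=\sup_{[0,1]^N}|G|$.

\begin{lemma}\label{lem:growth}
If $G$ has degree at most $k$, then $|G(y)|\le C\|G\|(1+\max_l|y_l|)^k$ for all $y\in\mathbb C^N$, where $C$ depends only on $k$.
\end{lemma}

\noindent\textit{Proof}.
Write $y=\one/2+u+\ii v$ with real $u,v$, and let $M=1+\max_l|y_l|$.
The bivariate polynomial $(s,t)\mapsto G(\one/2+(su+tv)/(4M))$ has degree at most $k$ and is bounded by $\|G\|$ on $[-1,1]^2$.
Its coefficients are therefore bounded by $C\|G\|$.
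Evaluate it at $(4M,4M\ii)$.\qed

\section{Proofs of Lemma~\ref{lem:weights} and Proposition~\ref{prop:upper}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:weights}}

\noindent\textit{Proof}.
Let $\tilde W$ be the variable inside the conditional expectation in \eqref{eq:W}.
Given $(\mathbf x_i,b_i)$, the products $\prod_{l\in S}\{A_{il}-p_l(b_i)\}$ are orthogonal, have second moments $\prod_{l\in S}v_l(b_i)$, and are independent of $A_{ij}$.
Also, $\PP(A_{ij}=a\mid\mathbf x_i,b_i)\ge v_j(b_i)$.
This proves \eqref{eq:second} for $\tilde W$, and Jensen's inequality gives it for $W_{ij}$.

Both weights vanish unless $A_{ij}=a$.
On that event, $\E[Y_{ij}\mid\mathbf x_i,A_i]=G_{ij}(A_{i(-j)})$.
Hence $\E[W_{ij}Y_{ij}\mid\mathbf x_i]=\E[\tilde WG_{ij}(A_{i(-j)})\mid\mathbf x_i]$.
Every multilinear $G$ satisfies
\begin{equation}
G(y)=\sum_S\partial_SG(p(b))\prod_{l\in S}\{y_l-p_l(b)\},
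\label{eq:taylor}
\end{equation}
so orthogonality gives \eqref{eq:first}.\qed

\subsection{Proof of Proposition~\ref{prop:upper}}

\noindent\textit{Proof}.
Fix $j$ and the covariates, and put $\kappa=\hk$.
Let $G$ be multilinear of degree at most $k$ with $\|G\|\le1$.

We first express $G(\theta\one)$ through the ends of the curve.
The function $G_\ell(y)=\sum_{|S|=\ell}\partial_SG(y)$ is the coefficient of $s^\ell$ in $G(y+s\one)$.
Since $k\le2\kappa+1$, Hermite interpolation gives numbers $h_{e\ell}$, depending only on $k$ and $\theta$, such that
\begin{equation}
G(\theta\one)=\sum_{e\in\{0,1\}}\sum_{\ell=0}^\kappa h_{e\ell}\,G_\ell(e\one).
\label{eq:hermite}
\end{equation}

Next, we extrapolate to these ends.
With $t=\expit(b)$ and $u_l=\eta_{il}+\zeta_{il}$, we have
\[
p_l=\frac{t\exp(u_l)}{1-t+t\exp(u_l)}.
\]
Since $|u_l|\le K$, these functions of $t$ are analytic and uniformly bounded on a fixed complex neighborhood of $[0,1]$.
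By Lemma~\ref{lem:growth} and Cauchy's estimate in $s$, so is $\varphi_\ell(t)=G_\ell(p)$.
Moreover, $\varphi_\ell(e)=G_\ell(e\one)$ for $e\in\{0,1\}$.

For an integer $L\ge2$, let $J=[L^{-2},1-L^{-2}]$, and let $t\mapsto\tilde t$ be the increasing affine map that sends $J$ onto $[-1,1]$.
With the Legendre polynomials $P_d$, define
\[
\nu_e(t)=|J|^{-1}\sum_{d=0}^L(2d+1)P_d(\tilde e)P_d(\tilde t).
\]
By orthogonality, $\int_J\nu_eP\,dt=P(e)$ for every polynomial $P$ of degree at most $L$.
We have $|P_d|\le1$ on $[-1,1]$ and $|P_d(x)|\le(|x|+\sqrt{x^2-1})^d$ for real $|x|>1$.
Since $|\tilde e|=1+O(L^{-2})$, it follows that $|\nu_e|\le CL^2$ on $J$.
By (F2),
\begin{equation}
\Bigl|\int_J\nu_e\varphi_\ell\,dt-G_\ell(e\one)\Bigr|\le CL^2\rho^{-L}.
\label{eq:extrap}
\end{equation}

Let $\omega$ be the density of $t=\expit(b)$.
Put
\[
c_S(b)=\one\{t\in J\}\,\omega(t)^{-1}\sum_{e\in\{0,1\}}h_{e|S|}\,\nu_e(t)\quad\text{for }|S|\le\kappa,
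\]
and $c_S=0$ otherwise.
On $J$ we have $|b|\le2\log L$, so $\omega(t)\ge\phi(2\log L;\sigma^2)$ and $v_l(b)\ge cL^{-2}$.
The right-hand side of \eqref{eq:second} is thus at most
\begin{equation}
Cn^\kappa L^{2\kappa+6}\exp\{2(\log L)^2/\sigma^2\}.
\label{eq:cost}
\end{equation}
Consider the linear functional
\[
r(G)=G(\theta\one)-\sum_S\E_b[c_S(b)\partial_SG(p(b))].
\]
By \eqref{eq:hermite} and \eqref{eq:extrap}, the choice $L=\lceil C\log n\rceil$ with large $C$ gives $|r(G)|\le n^{-k/2}\|G\|$.
For this $L$, \eqref{eq:cost} is at most $Cn^\kappa\Lambda_n$.

Finally, we remove the bias.
For $|S|\le k$, let $c_S'(b)$ be the value of $r$ at the polynomial $y\mapsto\prod_{l\in S}\{y_l-p_l(b)\}$.
This polynomial has norm at most one, so $|c_S'(b)|\le n^{-k/2}$.
By \eqref{eq:taylor}, $r(G)=\sum_Sc_S'(b)\partial_SG(p(b))$ for every $b$.
The coefficients $c_S+c_S'$ therefore make \eqref{eq:first} equal to $G_{ij}(\theta\one)$.
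Since $v_l(b)^{-1}\le C\exp(|b|)$ and there are at most $Cn^k$ sets $S$, the weight built from the $c_S'$ has second moment at most $C$.
Adding the two weights completes the proof.\qed

\section{Proof of Proposition~\ref{prop:unknown}}\label{app:unknown}

We use a standard Hellinger argument for maximum likelihood on a finite net.

\noindent\textit{Proof}.
Write the group-level propensity score as $f_\psi=\int\mathcal L(b)\phi(b;\sigma^2)\,db$, where $\mathcal L(b)$ is the likelihood of $A_i$ given the covariates and $b$.
The derivatives of $\log f_\psi$ in $(\beta,\gamma)$ are bounded by $Cn$.
Also, $\partial f_\psi/\partial\sigma^2=\frac12\int\mathcal L''\phi$ and $|\mathcal L''|\le n^2\mathcal L$.
Thus $\log f_\psi$ is $Cn^2$-Lipschitz on $\Psi$.

Let $\hat\psi$ maximize the likelihood of the first $m_1=\lfloor m/2\rfloor$ groups over a net of $\Psi$ with mesh $(mn^2)^{-1}$ and at most $(Cmn^2)^{\dim\psi}$ points.
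Its likelihood ratio against the true value $\psi^\ast$ is at least $e^{-C}$.
Let $P_\psi$ be the law of one group when $\psi^\ast$ is replaced by $\psi$, with the joint law of the covariates and potential outcomes held fixed.
The estimand is the same under every $P_\psi$.
Put $h^2(\psi)=\int(\sqrt{dP_\psi}-\sqrt{dP_{\psi^\ast}})^2$.
Since $\E[(f_\psi/f_{\psi^\ast})^{1/2}]=1-h^2(\psi)/2$, Markov's inequality shows that a given $\psi$ has likelihood ratio at least $e^{-C}$ with probability at most $Ce^{-m_1h^2(\psi)/2}$.
By a union bound,
\[
h^2(\hat\psi)\le\delta:=C\log(mn)/m
\]
with probability at least $1-1/m$.

Condition on the first $m_1$ groups and suppose that this event occurs.
For each remaining group, let $T_i$ be $n^{-1}\sum_jW_{ij}Y_{ij}$ computed at $\hat\psi$ and truncated to $[-B,B]$, where $B^2=V/\delta$.
Write $\hat\E$ for expectation under $P_{\hat\psi}$.
Then
\[
\hat\E[T_i^2]\le V,\qquad|\hat\E[T_i]-\mu_{a\theta}|\le(V/m)^{1/2}+V/B.
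\]
The inequality $x\le2y+2(\sqrt x-\sqrt y)^2$, applied to the densities, gives $\E[T_i^2]\le2V+2B^2\delta=4V$.
By the Cauchy--Schwarz inequality,
\[
|\E[T_i]-\hat\E[T_i]|^2\le h^2(\hat\psi)\bigl(2\E[T_i^2]+2\hat\E[T_i^2]\bigr)\le10V\delta.
\]
The average of the $T_i$ therefore has conditional mean squared error at most $CV\delta$.
After projecting it onto $[-1,1]$, the exceptional event contributes at most $4/m$.\qed

\section{Proofs of Lemma~\ref{lem:lower} and Proposition~\ref{prop:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:lower}}

\noindent\textit{Proof}.
Rescale $g$ so that $|g|\le1$ on the convex hull of the range of $T$.
Define
\[
H_i(a_i)=g\Bigl(\frac1n\sum_{l=1}^nT(X_{il},a_{il})\Bigr).
\]
Each summand is affine in the binary variable $a_{il}$, so $H_i$ has degree at most $k$ in $a_i$.
Given $b_i$, the vectors $T(X_{il},A_{il})$ are bounded and i.i.d.
Taylor's theorem at their conditional mean and Hoeffding's inequality give
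\[
\E[H_i(A_i)^2]\le C\,\E\Bigl\|\frac1n\sum_lT(X_{il},A_{il})-\E[T(X,A)\mid b_i]\Bigr\|^{2\kappa}\le Cn^{-\kappa}.
\]

Let the $U_i$ be uniform on $[-1,1]$ and independent of everything else.
For $\varepsilon\in[0,1]$, define a law $P_\varepsilon$ by
\begin{equation}
Y_{ij}(a_i)=\one\{a_{ij}=a\}\,\mathrm{sign}\{\varepsilon H_i(a_i)-U_i\}.
\label{eq:hard}
\end{equation}
The sign has conditional mean $\varepsilon H_i(a_i)$, so $P_\varepsilon\in\mathcal M_\Sel$.
The data of a group are a function of $(X_i,Z_i,A_i)$ and this one sign.
The chi-squared divergence of $P_\varepsilon$ from $P_0$ is therefore at most $\varepsilon^2\E[H_i(A_i)^2]$ for each group.
For $\varepsilon^2=\min\{1,n^\kappa/m\}$, the Kullback--Leibler divergence of the sample is at most $C$.

Under $P_0$, $\mu_{a\theta}=0$.
Under $P_\varepsilon$, the law of large numbers gives $\mu_{a\theta}=\varepsilon\{g(T_\theta)+o(1)\}$, where the $o(1)$ term depends only on $n$.
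Fact (F1) proves the claim for all $n$ above some $n_0$.
For $n\le n_0$, take $H_i=1$ and $\varepsilon^2=1/m$.
This gives the bound $c/m$, which suffices after decreasing $c$.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}

\noindent\textit{Proof}.
In each case we construct bounded functions $\varphi_{s1},\varphi_{s0}$ of $X$, for $s=1,2$, such that
\begin{gather}
\E[\varphi_{s1}A\mid b]=e^b\,\E[\varphi_{s0}(1-A)\mid b],\label{eq:odds}\\
\Delta:=\E[\varphi_{11}]\E[\varphi_{20}]-\E[\varphi_{21}]\E[\varphi_{10}]\ne0.\notag
\end{gather}
Given these functions, let $T(x,a)$ have the coordinates $y_{s1}=\varphi_{s1}(x)a$ and $y_{s0}=\varphi_{s0}(x)(1-a)$, and let
\[
g=(y_{11}y_{20}-y_{21}y_{10})^{\hk}.
\]
By \eqref{eq:odds}, the determinant vanishes at $\E[T(X,A)\mid b]$ for every $b$.
Since $g(T_\theta)=\{\theta(1-\theta)\Delta\}^{\hk}\ne0$, Lemma~\ref{lem:lower} gives the result.

Consider case (i).
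The bound on $\E[H_i(A_i)^2]$ in the proof of Lemma~\ref{lem:lower} involves only the law of $(X_i,A_i)$.
We may therefore take $b$ to be the random effect of the reduced model.
Put $\tilde\eta=\tilde\beta^\top X$, and choose disjoint bounded intervals $I_1,I_2$ that each contain $\tilde\eta$ with positive probability.
Let $\varphi_{s0}=\one\{\tilde\eta\in I_s\}$ and $\varphi_{s1}=e^{-\tilde\eta}\varphi_{s0}$.
Then \eqref{eq:odds} follows from
\begin{equation}
\expit(u)=e^u\{1-\expit(u)\},
\label{eq:rasch}
\end{equation}
as in conditional logistic regression \citep{Rasch1960}.
The ratio $\E[\varphi_{s1}]/\E[\varphi_{s0}]$ is an average of $e^{-u}$ over $I_s$.
The two ratios differ, so $\Delta\ne0$.

In cases (ii) and (iii), we first find nonzero finite positive measures $\rho_1,\rho_0$ with
\begin{equation}
\int F(u+z)\,\rho_1(dz)=e^u\int\{1-F(u+z)\}\,\rho_0(dz)\quad\text{for all }u\in\R.
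\label{eq:restore}
\end{equation}
In case (ii), let $\zeta'$ be an independent copy of $\zeta$.
By \eqref{eq:rasch},
\[
\E[e^{-\zeta'}\expit(u+\zeta+\zeta')]=e^u\,\E[e^{\zeta}\{1-\expit(u+\zeta+\zeta')\}].
\]
Integrate over $\zeta$ on the left and over $\zeta'$ on the right.
This gives \eqref{eq:restore}, where $\rho_1$ and $\rho_0$ have densities $e^{-z}$ and $e^z$ with respect to the law of $\zeta$.
In case (iii), \eqref{eq:rasch} and exponential tilting give the known identity \citep{Pirjol2013}
\[
F(u)=e^{u+\tau^2/2}\{1-F(u+\tau^2)\}.
\]
This is \eqref{eq:restore} with point masses at $0$ and $\tau^2$.

In both cases, the two measures are supported on one compact interval $I_0$.
It is shorter than an interval $I$ on which the density $f_\eta$ of $\eta$ is bounded away from zero.
Choose disjoint nondegenerate bounded intervals $I_1,I_2$ with $I_s+I_0\subset I$.
Define
\[
\varphi_{s1}=\frac{\int e^{-(\eta-z)}\one\{\eta-z\in I_s\}\,\rho_1(dz)}{f_\eta(\eta)},\qquad
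\varphi_{s0}=\frac{\int\one\{\eta-z\in I_s\}\,\rho_0(dz)}{f_\eta(\eta)}
\]
for $\eta\in I$, and zero otherwise.
These functions are bounded.
By \eqref{eq:restore} at $u+b$,
\begin{align*}
\E[\varphi_{s1}A\mid b]&=\int_{I_s}e^{-u}\int F(u+z+b)\,\rho_1(dz)\,du\\
&=e^b\int_{I_s}\int\{1-F(u+z+b)\}\,\rho_0(dz)\,du
=e^b\,\E[\varphi_{s0}(1-A)\mid b].
\end{align*}
The ratio $\E[\varphi_{s1}]/\E[\varphi_{s0}]$ is $\rho_1(\R)/\rho_0(\R)$ times the average of $e^{-u}$ over $I_s$, so $\Delta\ne0$.

The statement for $R_\Full$ is case (i) with $(X,Z)$ in place of $X$ and no instruments.\qed

\subsection{Extension to the causal effects}

For $a=1$, the laws \eqref{eq:hard} have $\mu_{0\theta'}=0$ for all $\theta'$.
The direct and total effects then equal $\mu_{1\theta}$, so every bound from Lemma~\ref{lem:lower} applies to them.

For $a=0$, the indirect effect is $\varepsilon\{g(T_\theta)-g(T_{\theta_0})+o(1)\}$.
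The overall effect has the same form if the indicator is dropped from \eqref{eq:hard}.
For the polynomial in Proposition~\ref{prop:lower}, the limit is nonzero when $k\ge2$ and $\theta_0\notin\{\theta,1-\theta\}$.
For $k=1$ or bounded $n$, use $H_i(a_i)=n^{-1}\sum_la_{il}$ and $\varepsilon^2=1/m$.

\section{Proofs of Lemma~\ref{lem:cat} and Proposition~\ref{prop:cat}}\label{app:cat}

\subsection{Proof of Lemma~\ref{lem:cat}}

\noindent\textit{Proof}.
If $g$ vanishes to order $\kappa$ on $\Gamma$, it does so at the limit points $0$ and $\one$.
If also $g(\theta\one)\ne0$, then $s\mapsto g(s\one)$ is a nonzero polynomial with at least $2\kappa$ roots, counted with multiplicity.
Hence $\kappa^\ast\le\hk$.

For the lower bound, apply Lemma~\ref{lem:lower} with the coordinates
\[
T_s(x,a)=\frac{a\,\one\{\beta^\top x=\eta^{(s)}\}}{\PP(\eta=\eta^{(s)})},\qquad s=1,\dots,q.
\]
They satisfy $\E[T(X,A)\mid b]=\Gamma(b)$ and $T_\theta=\theta\one$.

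For the upper bound, let $d$ range over multi-indices with $|d|\le\kappa^\ast$.
Consider the linear map that sends a polynomial $g$ of degree at most $k$ to the functions $\partial^dg(\Gamma(b))/d!$ in $L^2[-1,1]$.
If all these functions vanish, they vanish on $\R$ by analyticity.
Then $g(\theta\one)=0$ by the maximality of $\kappa^\ast$.
Thus $g(\theta\one)$ is a linear functional on the finite-dimensional image of this map.
There are therefore functions $\nu_d\in L^2[-1,1]$, not depending on $n$, with
\begin{equation}
g(\theta\one)=\sum_{|d|\le\kappa^\ast}\int_{-1}^1\nu_d(b)\,\frac{\partial^dg(\Gamma(b))}{d!}\,db.
\label{eq:riesz}
\end{equation}

Fix $j$ and $X_i$, and define the type $s(l)$ of member $l$ by $\eta_{il}=\eta^{(s(l))}$.
Let $d(S)$ count the members of $S$ of each type.
The polynomial $g(y)=G_{ij}((y_{s(l)})_{l\ne j})$ satisfies
\[
g(\theta\one)=G_{ij}(\theta\one),\qquad\frac{\partial^dg(\Gamma(b))}{d!}=\sum_{S:\,d(S)=d}\partial_SG_{ij}(p(b)).
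\]
Take $c_S(b)=\one\{|b|\le1\}\nu_{d(S)}(b)/\phi(b;\sigma^2)$ for $|S|\le\kappa^\ast$, and zero otherwise.
By \eqref{eq:first} and \eqref{eq:riesz}, the estimator is unbiased.
The $v_l$ are bounded away from zero on $[-1,1]$, so \eqref{eq:second} is at most $Cn^{\kappa^\ast}$.\qed

\subsection{Proof of Proposition~\ref{prop:cat}(i)}

\noindent\textit{Proof}.
Suppose that $\zeta$ takes $r$ values.
In the variable $t=e^b$, the coordinates of $\Gamma$ are
\[
y_1(t)=\E\Bigl[\frac{t}{t+e^{-\eta^{(1)}-\zeta}}\Bigr],\qquad y_2(t)=y_1(\lambda t),\qquad\lambda=e^{\eta^{(2)}-\eta^{(1)}}>1.
\]
Each has degree $r$, has $r$ simple real poles, and satisfies $y_s(0)=0$ and $y_s(\infty)=1$.
Their least common denominator has degree $D$.
The imaginary part of $y_1(t)$ has the sign of that of $t$.
Moreover, $y_1'>0$ between the poles on $\R$, and $1-y_1$ has a simple zero at infinity.
Hence $y_1$ has local degree one at every point of $\R\cup\{\infty\}$.

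We first show that the generator $\xi$ in (F4) has degree one.
Write $y_s=B_s\circ\xi$ with real rational functions $B_s$, and let $N=\deg\xi$.
After a real M\"obius transformation, we may assume that $\xi(\infty)=\infty$, so $B_s(\infty)=1$.
At a finite pole of $\xi$ we have $y_1=1$, so that pole is real.
The function $\xi$ has local degree one wherever $y_1$ does, so its poles are simple.

Suppose that $N\ge2$.
Then $\xi$ has a smallest finite pole $t^\ast$.
On $(-\infty,t^\ast)$, the function $\xi$ has nonzero derivative and is unbounded at both ends.
It therefore maps this interval bijectively onto $\R$.
Every pole of $B_s$ is the image under $\xi$ of a pole of $y_s$, and is therefore real and simple.
Thus $B_s$ has $r/N$ real poles, and both $y_1$ and $y_2$ have exactly $r/N$ poles in $(-\infty,t^\ast)$.
Equivalently, $y_1$ has the same number of poles to the left of $t^\ast$ as to the left of $\lambda t^\ast$.
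It is then finite and strictly increasing between these two points.
Since $y_1(t^\ast)=1=y_2(t^\ast)=y_1(\lambda t^\ast)$, we obtain $t^\ast=\lambda t^\ast$ and $t^\ast=0$.
This contradicts $y_1(0)=0$.

By (F4), the polynomials vanishing on $\Gamma$ are the multiples of an irreducible $Q$ of degree $D\ge2$.
Write a nonzero polynomial as $g=Q^\ell h$, where $Q$ does not divide $h$.
By B\'ezout's theorem, $h$ and $\nabla Q$ vanish at only finitely many points of $\Gamma$.
Thus $g$ vanishes on $\Gamma$ to order $\ell$ and no higher.
It follows that $\kappa^\ast=\lfloor k/D\rfloor$ if $Q(\theta,\theta)\ne0$, and $\kappa^\ast=0$ otherwise.

The polynomial $Q(s,s)$ is not identically zero, because $y_1-y_2$ does not divide $Q$.
It has degree at most $D$ and vanishes at $0$ and $1$.
It therefore has at most $D-2$ roots in $(0,1)$.
Lemma~\ref{lem:cat} completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:cat}(ii) and (iii)}

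\noindent\textit{Proof}.
By Lemma~\ref{lem:cat}, it suffices to show that a polynomial $g$ vanishing on $\Gamma$ is zero.

For a uniform instrument, direct integration gives
\begin{equation}
2wF(u+\log t)=\log(1+te^{u+w})-\log(1+te^{u-w}),\qquad t>0.
\label{eq:unif}
\end{equation}
Continue $\Gamma$ analytically in $t$ along a loop that encloses $-e^{-\eta^{(s)}-w}$ and no other branch point.
This adds a constant vector $z_s$ to $\Gamma$.
Its $s$th coordinate is $\pi\ii/w$, and its earlier coordinates are zero.
Hence $z_1,\dots,z_q$ form a basis of $\mathbb C^q$.
The identity $g(\Gamma)=0$ persists under continuation.
Thus $g(\Gamma(0)+\sum_sN_sz_s)=0$ for all integers $N_1,\dots,N_q$, which forces $g=0$.

For a normal instrument, $F(z)=\int\expit(v)\phi(v-z;\tau^2)\,dv$ is entire.
The function $\expit$ has period $2\pi\ii$ and residue one at $-\pi\ii$.
Shifting the contour gives the quasi-periodicity of the logistic-normal integral \citep{Pirjol2013},
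\[
F(z+2\pi\ii)=F(z)+2\pi\ii\,\phi(z+\pi\ii;\tau^2).
\]
For real $u$, it follows that
\[
F(u+2\pi\ii N)=F(u)+2\pi\ii\sum_{l=1}^{N}\phi(u+(2l-1)\pi\ii;\tau^2).
\]
The $l$th summand has modulus $\phi(u;\tau^2)\exp\{(2l-1)^2\pi^2/(2\tau^2)\}$, so the last one dominates as $N\to\infty$.
Fix a real $b$ and put $M_N=2\pi\ii\,\phi(b+(2N-1)\pi\ii;\tau^2)$.
Then $|M_N|\to\infty$ and
\[
\frac{F(\eta^{(s)}+b+2\pi\ii N)}{M_N}=\omega_{s,N}\,e^{-\eta^{(s)}b/\tau^2}+o(1),
\]
where $\omega_{s,N}=\exp[-\{(\eta^{(s)})^2/2+(2N-1)\pi\ii\eta^{(s)}\}/\tau^2]$.
These numbers do not depend on $b$, and their moduli do not depend on $N$.
Along a subsequence they converge to nonzero limits $\omega_s$.

Suppose that $g\ne0$, and let $g_0$ be its homogeneous part of highest degree.
Divide the identity $g(\Gamma(b+2\pi\ii N))=0$ by $M_N^{\deg g}$ and pass to the limit.
We obtain
\[
g_0\bigl(\omega_1e^{-\eta^{(1)}b/\tau^2},\dots,\omega_qe^{-\eta^{(q)}b/\tau^2}\bigr)=0\quad\text{for all }b\in\R.
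\]
By rational independence, distinct monomials of the same degree give distinct exponential functions of $b$.
These are linearly independent, so $g_0=0$, a contradiction.\qed

\section{Proof of Proposition~\ref{prop:threshold}}\label{app:threshold}

Part (ii) and the statement about $R_\Full$ follow from Proposition~\ref{prop:lower} with $n\ge m$.
For part (i), we prove a stability inequality and convert it into weights by duality, as in optimal recovery \citep{Donoho1994}.

\noindent\textit{Proof}.
Move the midpoint of the interval containing $\eta$ into the mean of $b$.
We may then assume that $|\eta|\le K<w$.
Put $\delta=(w-K)/2$ and $J=[-\delta/2,\delta/2]$.

Let $\mathcal G$ be the real vector space of functionals $g(y)=G(y(u_1),\dots,y(u_N))$ of a function $y:[-K,K]\to\mathbb C$.
Here $N$ and the points $u_l\in[-K,K]$ are arbitrary, and $G$ is a real polynomial of degree at most $k$.
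Put $\|g\|=\sup\{|g(y)|:0\le y\le1\}$.
After merging repeated points, Lemma~\ref{lem:growth} gives
\begin{equation}
|g(y)|\le C\|g\|(1+\sup|y|)^k.
\label{eq:growthG}
\end{equation}
Write $g(\theta)$ for the value at the constant function $\theta$, and put $\Phi_g(b)=g(F(\cdot+b))$.
We claim that, for some $\alpha\in(0,1)$,
\begin{equation}
|g(\theta)|\le C\,\|\Phi_g\|_{L^2(J)}^\alpha\,\|g\|^{1-\alpha}\quad\text{for all }g\in\mathcal G.
\label{eq:holder}
\end{equation}

To prove the claim, let $\|g\|=1$ and $\varepsilon=\|\Phi_g\|_{L^2(J)}$.
By \eqref{eq:unif},
\[
2wF(u)=u+w+\log(1+e^{-u-w})-\log(1+e^{u-w}).
\]
On the strip $|\mathrm{Re}\,u|<w$, both exponentials have modulus less than one.
This formula therefore extends $F$ analytically to the strip, where
\begin{equation}
F(u+2\pi\ii)=F(u)+\pi\ii/w.
\label{eq:shift}
\end{equation}
Since $K+\delta<w$, \eqref{eq:growthG} shows that $\Phi_g$ is analytic and bounded by $C$ on the rectangle
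\[
U=\{z:|\mathrm{Re}\,z|<\delta,\ |\mathrm{Im}\,z|<2\pi(k+1)\}.
\]
By Cauchy's estimate, $\Phi_g$ is $C$-Lipschitz on $J$.
If $M=\sup_J|\Phi_g|\le1$, then $|\Phi_g|\ge M/2$ on a subinterval of $J$ of length $cM$.
Hence $M\le C\varepsilon^{2/3}$.
By (F3) and \eqref{eq:shift}, there is $\alpha_1\in(0,1)$ such that
\[
\bigl|g\bigl(F(\cdot+b)+l\pi\ii/w\bigr)\bigr|=|\Phi_g(b+2\pi\ii l)|\le C\varepsilon^{\alpha_1},\qquad b\in J,\quad l=0,\dots,k.
\]
The map $s\mapsto g(F(\cdot+b)+s)$ is a polynomial of degree at most $k$.
Lagrange interpolation at these $k+1$ nodes gives
\[
|g(F(\cdot+b)+\theta)|\le C\varepsilon^{\alpha_1},\qquad b\in J.
\]
Now regard $g(F(\cdot+\log t)+\theta)$ as a function of $t$.
By \eqref{eq:unif} and \eqref{eq:growthG}, it is analytic and bounded by $C$ on a fixed open rectangle containing $[0,e^{\delta}]$.
Its value at $t=0$ is $g(\theta)$.
A second application of (F3), with the segment $\{e^b:b\in J\}$, proves \eqref{eq:holder}.

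By the weighted arithmetic--geometric mean inequality, \eqref{eq:holder} implies
\[
|g(\theta)|\le Cm^{(1-\alpha)/2}\|\Phi_g\|_{L^2(J)}+Cm^{-\alpha/2}\|g\|.
\]
Thus the linear functional $(\Phi_g,g)\mapsto g(\theta)$, defined on a subspace of $L^2(J)\times\mathcal G$, is dominated by the norm on the right.
Extend it to the whole product by the Hahn--Banach theorem, and represent its restriction to $L^2(J)$ by a function $\nu$.
Then
\[
\|\nu\|_{L^2(J)}^2\le Cm^{1-\alpha},\qquad
\Bigl|g(\theta)-\int_J\nu\,\Phi_g\,db\Bigr|\le Cm^{-\alpha/2}\|g\|\quad\text{for all }g\in\mathcal G.
\]
The function $\nu$ depends on neither $n$ nor the observed covariates.

In \eqref{eq:W}, let $c_\emptyset$ be $\nu$ divided by the density of $b$ on $J$, and zero elsewhere.
Let $c_S=0$ for $S\ne\emptyset$.
For fixed $X_i$, the functional $g(y)=G_{ij}((y(\eta_{il}))_{l\ne j})$ belongs to $\mathcal G$.
It satisfies $\|g\|\le1$, $g(\theta)=G_{ij}(\theta\one)$, and $\Phi_g(b)=G_{ij}(p(b))$.
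By \eqref{eq:first}, the absolute bias is at most $Cm^{-\alpha/2}$.
The density of $b$ and the function $v_j$ are bounded away from zero on $J$, so \eqref{eq:second} gives $\E[W_{ij}^2]\le Cm^{1-\alpha}$.
The mean squared error is therefore at most $Cm^{-\alpha}$ for every $n$.\qed

\end{document}
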